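# Sharp Safety Violation Bounds for Probabilistically Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistically safe optimizer samples only points whose posterior probability of being safe is at least $\alpha$. Wei et al. bound the expected cumulative violation of such an optimizer, HdSafeBO, by $O(\sqrt{T\gamma_T\log(|\mathcal X|T)})$, where $\gamma_T$ is the maximum information gain of the whole domain. We show that the relevant set is the boundary of the safe region. For a Matérn prior of smoothness $\nu>1$ on $[0,1]^d$, the largest expected violation of a probabilistically safe policy has exact order $T^{(\nu+d-1)/(2\nu+d-1)}$. This is polynomially smaller than $\sqrt{T\gamma_T}$. For $d\ge2$ we also find the best leading constant that holds for all initial designs, for every $\alpha$. It is an explicit multiple of a moment of the area of the boundary. A bound for general kernels gives polynomial improvements for $\nu\le1$ and logarithmic violation on finite domains.

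## 1 Introduction

When a controller is tuned on a physical system, an unsafe trial has a cost even if the final controller is good. HdSafeBO [1] limits this cost by admitting a point only if a Gaussian process (GP) model of the safety function $g$ gives it probability at least $\alpha$ of being safe. The main theorem of [1] states that on a finite domain, at confidence level $1-\delta$, the cumulative violation $V_T$ satisfies

$$\mathbb E[V_T]\le(1-\alpha)\sqrt{C_1T\beta_T^c\gamma_T},\qquad \beta^c_T=2\log\frac{|\mathcal X|T^2\pi^2}{6\delta},\quad C_1=\frac{8}{\log(1+\sigma^{-2})}. \tag{1}$$

The proof uses only the admission test, so the guarantee does not depend on the acquisition function. We ask for the best guarantee that this test provides.

Bound (1) charges for uncertainty everywhere. However, clearly safe points cause almost no violation, and clearly unsafe points are not admitted. Only a thin band around $\{g=0\}$ remains. We bound the information gain of this band with its sharp constant, and construct a policy that attains the resulting violation by sweeping along the boundary.

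The table compares the rates for fixed $\alpha$. The Matérn entries for (1) use the sharp order of $\gamma_T$ from [5] and omit logarithms.

| Prior | From (1) | This paper |
|---|---|---|
| Matérn, $\nu>1$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $\Theta\big(T^{\frac{\nu+d-1}{2\nu+d-1}}\big)$, with sharp constant if $d\ge2$ |
| Matérn, $\nu=1$ | $T^{\frac{d+1}{d+2}}$ | $T^{\frac d{d+1}}$, tight up to logarithms |
| Matérn, $\nu<1$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $O\big(T^{\frac d{\nu+d}}\big)$ |
| Any kernel on $N$ points | $\sqrt{T\gamma_T\log(NT)}$ | $O(N\log T)$ |

## 2 Related Work

### 2.1 Safe Bayesian Optimization

SafeOpt [2] avoids all violations with high probability by using pessimistic confidence bounds. CONFIG [3] uses optimistic bounds and controls the violation through the information gain. HdSafeBO [1], the closest work, chooses between these behaviors through $\alpha$, and its analysis follows Srinivas et al. [4]. We know of no later improvement of (1) for this class of policies.

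### 2.2 Information Gain and Localization

Janz et al. [5] prove $\gamma_T\asymp T^{d/(2\nu+d)}$ for Matérn kernels, so better estimates of $\gamma_T$ cannot lower the exponent in (1). Our Lemma A.2 is a multiscale version of their low-rank approximation argument.

For unconstrained optimization, Iwazaki [6], Takeno and Iwazaki [7] and Zheng [8] improve on $\sqrt{T\gamma_T}$ by showing that particular algorithms concentrate near the maximizer. Zheng counts occupied cells in expectation over the prior, as we do. A probabilistically safe policy need not concentrate near any point, so those results do not apply here. Shekhar and Javidi [9] count cells near a level set to analyze an estimation algorithm, and our Theorem 4.4 uses the same kind of count.

We borrow three further ideas. Posterior expectations replace confidence events, in the spirit of Russo and Van Roy [10]. Bump functions give lower bounds, as in Scarlett et al. [11]. Lemma A.4 is a half-space form of the classical causal filtering formula [12], obtained by spectral factorization as in [13].

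## 3 Problem Formulation

An objective $f$ is optimized over a compact metric space $\mathcal X$. A point $x$ is safe if $g(x)\ge0$.

**Assumption 3.1.** The function $g$ is a centered GP with continuous paths and known kernel $k$, with $k(x,x)=1$. Observations of $g$ have independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The objective, its noise and the random seeds of the policy are independent of $g$ and its noise.

The policy starts with observations at a fixed finite list $\mathcal D_0$, possibly empty. Let $\mathcal F_{t-1}$ be generated by the safety observations before round $t$ and by the independent randomness in Assumption 3.1. Write $\mu_{t-1}$ and $\sigma_{t-1}$ for the posterior mean and standard deviation of $g$. With $\Phi$ and $\phi$ the standard normal distribution function and density, define

$$\beta=\Phi^{-1}(1-\alpha),\qquad u_t=\mu_{t-1}+\beta\sigma_{t-1},\qquad \psi(b)=b\Phi(b)+\phi(b).$$

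For $\alpha\in(0,1)$, a policy is **$\alpha$-safe** if in each round it either stops or samples an $\mathcal F_{t-1}$-measurable point $x_t$ with $u_t(x_t)\ge0$. This condition is equivalent to $\Pr(g(x_t)\ge0\mid\mathcal F_{t-1})\ge\alpha$. Sums over $t$ run over the rounds played up to time $T$. Put $s_t=\sigma_{t-1}(x_t)$ and

$$V_T=\sum_t\max(0,-g(x_t)),\qquad \mathsf V_T(\alpha,\mathcal D_0)=\sup_{\alpha\text{-safe policies}}\mathbb E[V_T].$$

HdSafeBO with $\Phi(\beta_t)\le1-\alpha$ is $\alpha$-safe for every acquisition function, trust region and candidate set. All our upper bounds therefore apply to it.

In the **Matérn setting**, $\mathcal X=[0,1]^d$ and $g$ is the restriction of the GP on $\mathbb R^d$ with

$$k(x,x')=\int e^{i\omega\cdot(x-x')}S_d(\omega)\frac{d\omega}{(2\pi)^d},\qquad S_m(\omega)=\frac{c_m}{(\kappa^2+|\omega|^2)^{\nu+m/2}},$$

where $\kappa>0$ is the inverse length scale and $c_m=(4\pi)^{m/2}\kappa^{2\nu}\Gamma(\nu+m/2)/\Gamma(\nu)$. We write

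$$D=d-1,\qquad \theta=\frac{\nu}{2\nu+d-1}.$$

## 4 Sharp Bounds on the Safety Violation

### 4.1 Localization to the safety boundary

We first show that only samples near the boundary need to be counted.

**Proposition 4.1.** Let $L>0$, $K=|\beta|+L$, $p_L=2\Phi(L)-1$ and $W_T=\sum_ts_t\mathbf 1\{|g(x_t)|\le Ks_t\}$. Under Assumption 3.1, every $\alpha$-safe policy satisfies

$$\mathbb E[V_T]\le\psi(\beta)\,\mathbb E\sum_ts_t\qquad\text{and}\qquad \mathbb E[V_T]\le\frac{\psi(\beta)}{p_L}\,\mathbb E[W_T].$$

The first inequality is an equality if $u_t(x_t)=0$ in every round played.

Together with $\sum_t s_t^2\le C_1\gamma_T/4$ from [4], the first inequality gives $\mathsf V_T\le\frac12\psi(\beta)\sqrt{C_1T\gamma_T}$. This removes $|\mathcal X|$ and $\delta$ from (1). The second inequality is the one that lowers the exponent.

### 4.2 The violation bound

For $\nu>1$ the paths of $g$ are $C^1$. With $\mathcal H^D$ denoting surface measure, let

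$$A=\mathcal H^{D}\{x\in\mathcal X:g(x)=0,\ \nabla g(x)\ne0\}$$

be the area of the safety boundary. For $d\ge2$, with $v_D$ the volume of the unit ball of $\mathbb R^D$, define

$$\Lambda=\int_{\mathbb R^D}\log\big(1+c_D|\omega|^{-2\nu-D}\big)\frac{d\omega}{(2\pi)^D}=\frac{\pi v_D\,c_D^{1-2\theta}}{(2\pi)^D\sin(2\pi\theta)},\qquad \mathsf C=\sqrt\Lambda\;\mathbb E\big[(\sigma^2A)^\theta\big].$$

**Theorem 4.2.** Consider the Matérn setting with $\nu>1$ and $d\ge2$. For every $\alpha$ and $\mathcal D_0$:

(i) There is $C=C(d,\nu,\kappa,\sigma)$ such that, for all $T\ge1$,

$$\mathsf V_T(\alpha,\mathcal D_0)\le C\,\psi(\beta)\Big(T^{\frac{\nu+d-1}{2\nu+d-1}}+|\beta|\,T^{\frac d{2\nu+d-1}}\Big).$$

(ii) The leading constant satisfies

$$\limsup_{T\to\infty}\ T^{\theta-1}\,\mathsf V_T(\alpha,\mathcal D_0)\le\psi(\beta)\,\mathsf C .$$

The constant can be bounded explicitly. For a Gaussian field with $C^1$ paths and standard normal marginals, the Kac–Rice formula [14, Theorem 2.2] gives the expected area of the zero set as $\phi(0)\int_{\mathcal X}\mathbb E[\,|\nabla g(x)|\mid g(x)=0]\,dx$. Here $\nabla g(x)$ is independent of $g(x)$, and its coordinates have variance $\kappa^2/(2\nu-2)$. Hence

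$$\mathbb E[A]\le\kappa\sqrt{\frac d{4\pi(\nu-1)}},\qquad \mathsf C\le\sqrt\Lambda\,(\sigma^2\mathbb E[A])^\theta<\infty .$$

### 4.3 Optimality

**Theorem 4.3.** Consider the Matérn setting and any $\alpha\in(0,1)$.

(i) For all $\nu>0$, $d\ge1$ and every nonempty $\mathcal D_0$, we have $\liminf_{T}T^{\theta-1}\mathsf V_T(\alpha,\mathcal D_0)>0$.

(ii) Let $\nu>1$ and $d\ge2$, and let $\mathcal D^{(n)}$ be the first $n$ terms of any dense sequence in $\mathcal X$. Then

$$\lim_{n\to\infty}\ \liminf_{T\to\infty}\ T^{\theta-1}\,\mathsf V_T(\alpha,\mathcal D^{(n)})=\psi(\beta)\,\mathsf C .$$

One initial observation thus suffices to attain the exponent of Theorem 4.2, and no smaller constant holds for all initial designs. In particular, $\psi(\beta)$ is the exact dependence on the safety level. As $\alpha\to1$ it behaves like $(1-\alpha)/\sqrt{2\log(1/(1-\alpha))}$.

### 4.4 General kernels

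Let $\rho(x,x')=(\mathbb E[(g(x)-g(x'))^2])^{1/2}$ and $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$. Define

$$M(\epsilon)=\inf\sum_Q\big(1+\epsilon^{-1}\mathbb E[\operatorname{osc}_Qg]\big),$$

where the infimum is over finite covers of $\mathcal X$ by sets $Q$ of $\rho$-diameter at most $\epsilon$.

**Theorem 4.4.** Under Assumption 3.1, for every integer $J\ge2$,

$$\mathsf V_T(\alpha,\mathcal D_0)\le\psi(\beta)\Big(3T2^{-J}+48(1+|\beta|)(1+\sigma^2)\sum_{j=2}^JM(2^{-j})\Big).$$

On a finite domain $M\le|\mathcal X|$, so $\mathsf V_T=O(|\mathcal X|\log T)$.

In the Matérn setting, a cube of side $l$ has $\rho$-diameter $O(l^\nu)$ if $\nu<1$, $O(l\sqrt{\log(e/l)})$ if $\nu=1$, and $O(l)$ if $\nu>1$. By Dudley's entropy bound, its expected oscillation satisfies the same estimates. Optimizing $J$ gives

- $\mathsf V_T=O(T^{d/(\nu+d)})$ for $\nu<1$;
- $\mathsf V_T=O\big((T\sqrt{\log T})^{d/(d+1)}\big)$ for $\nu=1$;
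- $\mathsf V_T=O(\sqrt T)$ for $\nu>1$ and $d=1$.

With Theorem 4.3(i), this completes the table in Section 1.

## 5 Conclusion

The violation allowed by a probabilistic safety test is governed by the boundary of the safe region. For differentiable Matérn priors, the dimension of this boundary determines the exponent and its area determines the leading constant.

**Limitations.** Our lower bounds use policies that know $T$, seek violations and have no trust region. They identify the best guarantee that follows from the admission test, and a particular acquisition function may do better. For a fixed initial design the bounds match in order, while the constants match only as the design becomes dense. For $\nu<1$ the upper and lower exponents differ. The model is assumed to be correctly specified, and the constants depend on $d$.

## Appendix A. Theoretical Analysis

Constants $C,c>0$ may change from line to line. They depend on $d,\nu,\kappa,\sigma$ and on any subscripts. In the Matérn setting we put $h=T^{-1/(2\nu+D)}$, so that

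$$h^\nu=T^{-\theta},\qquad Th^{2\nu}=h^{-D}.$$

We also use the beta integral, valid for $\omega\in\mathbb R^D$ and $b\ge0$:

$$\int_{\mathbb R}c_d(b^2+|\omega|^2+\tau^2)^{-\nu-d/2}\frac{d\tau}{2\pi}=c_D(b^2+|\omega|^2)^{-\nu-D/2}. \tag{2}$$

### A.1 Proof of Proposition 4.1

Given $\mathcal F_{t-1}$, we have $g(x_t)=s_t(\xi-b)$, where $\xi$ is standard normal and $b=-\mu_{t-1}(x_t)/s_t\le\beta$. The conditional expected violation is $s_t\psi(b)$, and $\psi(b)=\int_0^\infty v\phi(v-b)\,dv$ is increasing. This proves the first inequality and its equality case.

For the second inequality it suffices to show that

$$p_L\,\psi(b)\le\psi(\beta)\Pr(|\xi-b|\le K)\qquad\text{for all }b\le\beta .$$

If $|b|\le|\beta|$, the probability is at least $p_L$ and we are done. Otherwise $b=-|\beta|-w$ with $w>0$. The integral formula gives $\psi(b)\le e^{-w^2/2}\psi(-|\beta|)\le e^{-w^2/2}\psi(\beta)$, while

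$$\Pr(|\xi-b|\le K)\ge\Pr(|\xi+w|\le L)=e^{-w^2/2}\int_{-L}^L\phi(y)\cosh(wy)\,dy\ge e^{-w^2/2}p_L.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

For vectors $(\varphi_i)$ with Gram matrix $G$, let $\mathcal I(\varphi_i)=\log\det(I+\sigma^{-2}G)$. For a list of points we take $G$ to be the kernel matrix. Let $\mathcal I_T(B)$ be the supremum of $\mathcal I$ over lists of at most $T$ points of $B$.

The quantity $\mathcal I$ is at most $\sigma^{-2}\operatorname{tr}G$. It is subadditive under concatenation of lists and under addition of positive semidefinite matrices. Moreover,

$$\sqrt{\mathcal I(\varphi_i+\varphi_i')}\le\sqrt{\mathcal I(\varphi_i)}+\sqrt{\mathcal I(\varphi_i')}. \tag{3}$$

To see this, bound the Gram matrix of the sums by $(1+s)G+(1+1/s)G'$. Then use subadditivity and $\log(1+rx)\le r\log(1+x)$ for $r\ge1$, and optimize over $s>0$.

Deleting observations increases posterior variances. The chain rule for determinants therefore gives, pathwise and for every set $\mathcal T$ of rounds,

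$$\sum_{t\in\mathcal T}\log(1+s_t^2/\sigma^2)\le\mathcal I\big((x_t)_{t\in\mathcal T}\big). \tag{4}$$

We begin by counting the cells that meet the boundary band.

**Lemma A.1.** Under Assumption 3.1, let $x_0\in Q\subset\mathcal X$ and suppose $k(x,x_0)\ge k_*>0$ on $Q$. Then

$$\Pr\big(\inf\nolimits_Q|g|\le u\big)\le\big(u+\mathbb E[\operatorname{osc}_Qg]\big)/k_* .$$

*Proof.* The process $\tilde g=g-k(\cdot,x_0)g(x_0)$ is independent of $g(x_0)$. The event implies $k_*|g(x_0)|\le u+\sup_Q|\tilde g|$, and $\Pr(|g(x_0)|\le v)\le v$. Finally, $\tilde g(x)=\mathbb E[g(x)-g(x_0)\mid\tilde g]$, so Jensen's inequality gives $\mathbb E\sup_Q|\tilde g|\le\mathbb E[\operatorname{osc}_Qg]$. ∎

Let $N_j(B)$ count the cubes that meet $B$ in the dyadic partition of $\mathcal X$ with side $2^{-j}$. Put

$$B(u)=\{x\in\mathcal X:|g(x)|\le u\},\qquad B(u,\eta)=B(u)\cap\{|\nabla g|\le\eta\}.$$

Since $\nu>1$, Kolmogorov's criterion shows that $\nabla g$ is Hölder continuous on compact sets, with a Hölder norm that has all moments. Also, $k$ is bounded below by a positive constant on $\mathcal X^2$. Lemma A.1 thus yields

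$$\mathbb E N_j(B(u))\le C(u2^{jd}+2^{jD}). \tag{5}$$

Suppose a cube of side $l$ meets $B(u,\eta)$. Then either $|g|\le u+2\sqrt d\,\eta l$ at its center, or $\nabla g$ varies by more than $\eta$ on the cube. The latter has probability at most $C_\eta l^2$, by Markov's inequality for a high moment of the Hölder norm. Hence

$$\mathbb EN_j(B(u,\eta))\le C(u2^{jd}+\eta2^{jD})+C_\eta2^{j(D-1)}. \tag{6}$$

Next we convert cell counts into information gain. Represent $k$ by the features $\varphi(x)=q(\cdot-x)\in L^2(\mathbb R^d)$, where $\hat q=\sqrt{S_d}$. Let $\varphi^\Omega(x)$ be the part of $\varphi(x)$ with frequencies $|\omega|\le\Omega$, so that $\varphi^\infty=\varphi$. Put $\chi=\lfloor\nu\rfloor+1-\nu>0$.

**Lemma A.2.** Let $x_1,\dots,x_n\in B\subset\mathcal X$, let $J\ge0$, and suppose $\min(1,\Omega2^{-J})^{2\chi}\le\lambda\le1$. Then

$$\mathcal I(\varphi^\Omega(x_i))\le C\sum_{j=0}^J\Big(J-j+1+\log\frac1\lambda\Big)N_j(B)+C\lambda n4^{-\nu J}.$$

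*Proof.* Consider a cube of side $l$ and center $x_0$. In the Fourier transform of $\varphi^\Omega(x)$, replace $e^{-i\omega\cdot(x-x_0)}$ by its Taylor polynomial of degree $\lfloor\nu\rfloor$ when $|\omega|\le1/l$, and by zero otherwise. The approximants lie in a space of dimension at most $r=\binom{\lfloor\nu\rfloor+d}d$. The squared error is at most

$$C\int_{|\omega|\le\Omega}\min(1,l|\omega|)^{2\lfloor\nu\rfloor+2}\,|\omega|^{-2\nu-d}\,d\omega\le Cl^{2\nu}\min(1,l\Omega)^{2\chi}.$$

Write $N_j=N_j(B)$ and $N_{-1}=0$. The eigenvalues $e_1\ge e_2\ge\cdots$ of $\sigma^{-2}G$ therefore satisfy

$$\sum_{i>rN_j}e_i\le Cn4^{-\nu j}\quad(j\ge-1),\qquad \sum_{i>rN_J}e_i\le C\lambda n4^{-\nu J}.$$

For $i>rN_J$ use $\log(1+e_i)\le e_i$. For $rN_{j-1}<i\le rN_j$ with $0\le j\le J$, use

$$\log(1+e_i)\le\log(1/\lambda_j)+\lambda_je_i,\qquad \lambda_j=\lambda2^{-(2\nu+1)(J-j)}.$$

Since $\sum_{j\le J}\lambda_j4^{-\nu j}\le2\lambda4^{-\nu J}$, the claim follows. ∎

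The next lemma supplies the sharp constant.

**Lemma A.3.** Let $\Sigma$ be a compact subset of an embedded $C^1$ hypersurface, with $\mathcal H^D(\Sigma)<a$. If the sets $B_T\subset\mathcal X$ lie within distance $o(h)$ of $\Sigma$, then

$$\limsup_{T\to\infty}\ \sigma^2h^D\,\mathcal I_T(B_T)\le\Lambda(\sigma^2a)^{2\theta}.$$

*Proof.* **Flattening.** As $l\to0$, the set $\Sigma$ lies within $o(l)$ of a union of at most $al^{-D}$ flat $D$-dimensional cubes of side $l$. To see this, fix a small $\eta>0$. Cut $\Sigma$ into finitely many compact pieces with overlaps of area zero, each contained in a $C^1$ graph of slope at most $\eta$ in suitable coordinates. Projection does not increase area. The projections of the pieces therefore meet, in total, at most $(\mathcal H^D(\Sigma)+o(1))(1+\eta)^Dl^{-D}$ grid cubes of side $l/(1+\eta)$. Over each grid cube the graph is within $o(l)$ of a piece of tangent plane, uniformly in the cube. That piece is a copy of the grid cube stretched by $1+O(\eta^2)$, so it fits in a flat cube of side $l$.

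Fix $L\ge1$ and take $l=Lh$. Given at most $T$ points $x_i\in B_T$, move each by $o(h)$ to a point $x_i'$ in one of these flat cubes.

**Low frequencies.** Fix $\varepsilon>0$. We have $N_j(B_T)\le C_\Sigma2^{jD}$ whenever $2^{-j}\ge h$. For $b\ge1$, apply Lemma A.2 with $bh\le2^{-J}<2bh$, $\lambda=b^{-2\nu-1}$ and $\Omega=\delta/h$, where $(2b\delta)^{2\chi}=\lambda$. For large $T$ this gives

$$h^D\,\mathcal I(\varphi^{\delta/h}(x_i))\le C_\Sigma\big(b^{-D}(1+\log b)+b^{-1}\big).$$

Fix $b$, and hence $\delta$, so that the right side is at most $\varepsilon^2$.

**High frequencies.** We can write $\varphi(x)-\varphi^{\delta/h}(x)=h^{\nu-d/2}r_h((\cdot-x)/h)$. As $h\to0$, the function $r_h$ converges in $L^2$ to $r$, where

$$\hat r(\omega)=\sqrt{c_d}\,|\omega|^{-\nu-d/2}\,\mathbf 1\{|\omega|>\delta\}.$$

Choose a real radial $r_*\in C_c^\infty(\mathbb R^d)$ with $\|r_*-r\|_2\le\varepsilon$ and $\||\hat r_*|^2-|\hat r|^2\|_1\le\varepsilon$. Let $\varphi_*(x)=h^{\nu-d/2}r_*((\cdot-x)/h)$. Then $\|\varphi_*(x_i)-\varphi_*(x_i')\|=o(h^\nu)$. By (3), the trace bound and $Th^{2\nu}=h^{-D}$,

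$$\sqrt{h^D\mathcal I(\varphi(x_i))}\le\sqrt{h^D\mathcal I(\varphi_*(x_i'))}+\varepsilon+\varepsilon/\sigma+o(1). \tag{7}$$

**Flat cubes.** In orthonormal coordinates on any hyperplane, $\langle\varphi_*(hy),\varphi_*(hy')\rangle=h^{2\nu}\bar k(y-y')$. Here $\bar k$ is smooth and supported in some cube $(-R,R)^D$. Its Fourier transform is the nonnegative Schwartz function

$$\bar S(\omega)=\int|\hat r_*(\omega,\tau)|^2\frac{d\tau}{2\pi}.$$

For $y,y'$ in a cube of side $L$, Poisson summation gives

$$\bar k(y-y')=(L+R)^{-D}\sum_{\omega\in\mathbb L}\bar S(\omega)e^{i\omega\cdot(y-y')},\qquad\mathbb L=\frac{2\pi}{L+R}\mathbb Z^D .$$

This expresses the Gram matrix as a sum of positive semidefinite matrices of rank one. By subadditivity, $n$ points in one flat cube contribute at most $\sum_{\omega\in\mathbb L}\log\big(1+nh^{2\nu}\bar S(\omega)/(\sigma^2L^D)\big)$.

There are at most $a(Lh)^{-D}$ cubes and at most $T$ points. Concavity of the logarithm and monotonicity of $P\mapsto P\log(1+x/P)$ give

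$$\sigma^2h^D\,\mathcal I(\varphi_*(x_i'))\le\sigma^2aL^{-D}\sum_{\omega\in\mathbb L}\log\Big(1+\frac{\bar S(\omega)}{\sigma^2a}\Big).$$

As $L\to\infty$, the right side converges to $\sigma^2a\int\log(1+\bar S/(\sigma^2a))\,d\omega/(2\pi)^D$. By (2) and the choice of $r_*$, this is at most

$$\sigma^2a\int\log\Big(1+\frac{c_D|\omega|^{-2\nu-D}}{\sigma^2a}\Big)\frac{d\omega}{(2\pi)^D}+\varepsilon=\Lambda(\sigma^2a)^{2\theta}+\varepsilon .$$

In (7), let $T\to\infty$, then $L\to\infty$, and then $\varepsilon\to0$. ∎

We can now bound the violation.

*Proof of Theorem 4.2(i).* For $\epsilon\in(0,1]$, let $n_\epsilon$ count the rounds with $\epsilon<s_t\le2\epsilon$ and $|g(x_t)|\le Ks_t$. Their points lie in $B(2K\epsilon)$. By (4) and Lemma A.2 with $\lambda=1$,

$$c\,n_\epsilon\epsilon^2\le C\sum_{j\le J}(J-j+1)N_j(B(2K\epsilon))+Cn_\epsilon4^{-\nu J}.$$

Take the smallest $J\ge0$ with $C4^{-\nu J}\le c\epsilon^2/2$ and absorb the last term. Then (5) gives

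$$\mathbb E[n_\epsilon]\le C\epsilon^{-2}\big(\epsilon^{-D/\nu}+K\epsilon^{1-d/\nu}\big).$$

Summing over the scales $\epsilon,2\epsilon,4\epsilon,\dots$ yields

$$\mathbb E\sum_ts_t\mathbf 1\{s_t>\epsilon,\ |g(x_t)|\le Ks_t\}\le C\big(\epsilon^{-1-D/\nu}+K\epsilon^{-d/\nu}\big). \tag{8}$$

The other rounds contribute at most $T\epsilon$ to $W_T$. Take $\epsilon=T^{-\theta}$ and apply Proposition 4.1 with $L=1$. ∎

*Proof of Theorem 4.2(ii).* Fix $L$, $R\ge1$ and $\eta>0$. Put $\epsilon=Rh^\nu$ and $u=K\epsilon$, so that $u=o(h)$. By (8), rounds with $s_t>\epsilon$ contribute at most $(C/R+o(1))T^{1-\theta}$ to $\mathbb E[W_T]$.

The remaining points counted in $W_T$ lie in $B'\cup B(u,\eta)$, where $B'=B(u)\cap\{|\nabla g|\ge\eta\}$. For these rounds, $s_t^2\le(\sigma^2+\epsilon^2)\log(1+s_t^2/\sigma^2)$. By Cauchy–Schwarz and (4),

$$T^{\theta-1}\mathbb E[W_T]\le(1+o(1))\Big(\mathbb E\sqrt{\sigma^2h^D\mathcal I_T(B')}+\mathbb E\sqrt{\sigma^2h^D\mathcal I_T(B(u,\eta))}\Big)+\frac CR+o(1). \tag{9}$$

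The right side does not depend on the policy.

For the second term, use (6) and Lemma A.2 with $\lambda=1$ and $2^{-J}\asymp\eta^{1/(2\nu+D)}h$. This gives

$$\limsup_T\ h^D\,\mathbb E\,\mathcal I_T(B(u,\eta))\le C\eta^{2\theta}.$$

For the first term, fix a path $g$ and $r>0$, and let

$$\Sigma_r=\{x\in\mathbb R^d:\operatorname{dist}(x,\mathcal X)\le r,\ g(x)=0,\ |\nabla g(x)|\ge\eta/2\}.$$

This is a compact subset of a $C^1$ hypersurface. For large $T$, moving from $x\in B'$ in one of the directions $\pm\nabla g(x)$ reaches $\Sigma_r$ within distance $2u/\eta=o(h)$. Also, $\lim_{r\to0}\mathcal H^D(\Sigma_r)\le A$. Lemma A.3 therefore gives, almost surely,

$$\limsup_T\ \sigma^2h^D\mathcal I_T(B')\le\Lambda(\sigma^2A)^{2\theta}.$$

By (5) and Lemma A.2 with $2^{-J}\asymp h$, the variables $h^D\mathcal I_T(B')$ have bounded expectations. Their square roots are thus uniformly integrable, and the reverse Fatou lemma applies. The upper limit of the right side of (9) is at most $\mathsf C+C\eta^\theta+C/R$. Apply Proposition 4.1, and let $\eta\to0$, $R\to\infty$ and $L\to\infty$. ∎

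### A.3 Proof of Theorem 4.3

We use two facts about the posterior. First, the posterior covariance is the reproducing kernel of the squared norm $\|F\|_k^2+\sigma^{-2}\sum_xF(x)^2$, where the sum runs over all points observed so far. By Cauchy–Schwarz, every $F\in C_c^\infty(\mathbb R^d)$ with $F(0)=1$ satisfies

$$s_t^{-2}\le l^{-2\nu}\big(\mathcal E(F)+o(1)\big)+\sigma^{-2}\sum_{x\text{ observed before }t}F\Big(\frac{x-x_t}l\Big)^2\qquad(l\to0), \tag{10}$$

where $\mathcal E(F)=c_d^{-1}\int|\omega|^{2\nu+d}|\hat F(\omega)|^2\,d\omega/(2\pi)^d$. The first term is $\|F((\cdot-x_t)/l)\|_k^2$, so its $o(1)$ does not depend on the data. The inequality holds in any orthonormal coordinates.

Second, for $t\ge i$ we have $\|\mu_t-\mu_i\|_\infty\le\mathbb E[\|g-\mu_i\|_\infty\mid\mathcal F_t]$. Doob's maximal inequality gives

$$\Pr\Big(\sup_{t\ge i}\|\mu_t-\mu_i\|_\infty>v\ \Big|\ \mathcal F_i\Big)\le v^{-1}\,\mathbb E\big[\|g-\mu_i\|_\infty\mid\mathcal F_i\big]. \tag{11}$$

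*Proof of Theorem 4.3(i).* Fix $x_0\in\mathcal D_0$ and $x_1\notin\mathcal D_0$. The policy first samples $x_1$ if it is admissible, and stops otherwise. The coefficients of $\mu_0$ in the functions $k(\cdot,x)$, $x\in\mathcal D_0$, have full support. After sampling $x_1$ we have $\mu_1=\mu_0+\xi k_0(\cdot,x_1)$, where $k_0$ is the initial posterior covariance and $\xi$ is a nondegenerate Gaussian independent of $\mathcal F_0$. The quantity $e=\mathbb E[\|g-\mu_1\|_\infty\mid\mathcal F_1]$ is then a constant.

The Matérn kernel is positive and strictly positive definite, so the ratio $k_0(\cdot,x_1)/k(\cdot,x_0)$ is not constant. Hence some function $v=k(\cdot,x_0)+\xi_0k_0(\cdot,x_1)$ takes both signs. Choose closed balls $B_\pm\subset\mathcal X$ of equal radius on which $\pm v>0$.

For every $M$, with positive probability, $\mu_0$ is uniformly within $1$ of $Mk(\cdot,x_0)$ and $\mu_0+\xi k_0(\cdot,x_1)$ is uniformly within $2$ of $Mv$. For large $M$, this event makes $x_1$ admissible and gives $\pm\mu_1>|\beta|+2e$ on $B_\pm$. By (11), with conditional probability at least $1/2$, every later $u_t$ is positive on $B_+$ and negative on $B_-$.

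Choose $\asymp h^{-D}$ parallel segments from $B_-$ to $B_+$ at mutual distance at least $h$. From round 2 on, the policy cycles through them. It samples the first zero of $u_t$ on the current segment, and stops if there is none. With probability bounded below uniformly in $T$, it plays all $T$ rounds.

Each segment receives $O(Th^D)=O(h^{-2\nu})$ samples. Apply (10) with $l=h$ and $F$ supported in the open unit ball. This gives $s_t^{-2}=O(h^{-2\nu})$. Each round $t\ge2$ has conditional expected violation $\psi(\beta)s_t$, so $\mathbb E[V_T]$ is at least a constant times $Th^\nu=T^{1-\theta}$. ∎

To attain the constant, the Cauchy–Schwarz step in (9) must be tight, so nearly all $s_t$ must be nearly equal. We achieve this by sweeping along the boundary. Each new point then sees the earlier samples as a half-hyperplane. Write points as $(y,z)\in\mathbb R^D\times\mathbb R$.

**Lemma A.4.** For every $\varepsilon>0$ there is a real $F\in C_c^\infty(\mathbb R^d)$ with $F(0)=1$ and

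$$\mathcal E(F)+\int_{y_1<0}F(y,0)^2\,dy\le\frac1\Lambda+\varepsilon .$$

*Proof.* For $b>0$, let $k_b$ be the kernel with spectral density $c_d(b^2+|\omega|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space is $H^{\nu+d/2}(\mathbb R^d)$, and $\|F\|_{k_b}^2\ge\mathcal E(F)$. By (2), its restriction to $z=0$ has spectral density $S=c_D(b^2+|\omega|^2)^{-\nu-D/2}$.

Define $w$ on $\mathbb R^D$ by $\hat w=\log(1+S)$. The function $\hat w$ is even, and it and all its derivatives are integrable. Hence $w$ is real, continuous, bounded and integrable. By monotone convergence, $w(0)\uparrow\Lambda$ as $b\downarrow0$. Put $w_\pm=w\mathbf 1\{\pm y_1>0\}$ and

$$P_+=\sum_{n\ge1}\frac{w_+^{*n}}{n!},\qquad P_-=-\sum_{n\ge1}\frac{(-w_-)^{*n}}{n!}.$$

These series of convolution powers converge in $L^1\cap L^\infty$, and $P_\pm$ is supported in $\{\pm y_1\ge0\}$. The terms with $n\ge2$ are continuous and supported in a half-space, so they vanish at $0$. Thus $P_++P_-$ has a continuous version $P$ with $P(0)=w(0)$. Moreover,

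$$\hat P=e^{\hat w_+}-e^{-\hat w_-}=Se^{-\hat w_-}=S(1-\hat P_-).$$

It follows that $F=k_b(\cdot,0)-\int k_b(\cdot,(y,0))P_-(y)\,dy$ satisfies $F(y,0)=P(y)$. By the reproducing property,

$$\|F\|_{k_b}^2=F(0)-\int F(y,0)P_-(y)\,dy=w(0)-\int_{y_1<0}F(y,0)^2\,dy .$$

So $F/w(0)$ equals $1$ at the origin, and for this function the left side in the lemma is at most $1/w(0)$. Take $b$ small and approximate in $H^{\nu+d/2}$ by $C_c^\infty$ functions. Point evaluation and the $L^2$ trace on $z=0$ are continuous in that norm. ∎

*Proof of Theorem 4.3(ii).* The upper bound is Theorem 4.2(ii). For the lower bound, fix $\varepsilon\in(0,1)$ and take $F$ from Lemma A.4, supported in a ball of radius $R$ about $0$. We use a slope $\eta>0$, chosen in Step 4 in terms of $F$ and $\varepsilon$ only.

**Step 1: boxes around the boundary.** A *box* is a set $Q\times[-z_0,z_0]$ in some orthonormal affine coordinates, where the base $Q$ is a closed $D$-cube. A finite family $\mathcal R$ of disjoint boxes in the interior of $\mathcal X$ *fits* $g$ if, in each box,

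- $g<0$ on the bottom face and $g>0$ on the top face;
- $|\nabla_yg|<\eta\,\partial_zg$ throughout.

The zero set in each box is then an $\eta$-Lipschitz graph over the base. Let $|\mathcal R|$ be the total base area, so that $|\mathcal R|\le A$.

Almost surely some fitting family has $|\mathcal R|\ge(1-\varepsilon)A$. Indeed, the zero set meets $\partial\mathcal X$ in area zero, by Fubini's theorem. In every sufficiently small ball centered at an interior zero with $\nabla g\ne0$, we can fill most of the tangent disc with disjoint cubes and thicken them by a small fixed fraction of the radius. This gives fitting boxes whose base area is at least $1-\varepsilon/2$ times the surface area in the ball. By Vitali's covering theorem, finitely many disjoint such balls cover area at least $(1-\varepsilon/2)A$.

Fitting is stable under small changes of the boxes, so a fixed countable list of families suffices. Let $\mathcal R(g)$ be the first family in this list that fits $g$ and has $|\mathcal R|\ge(1-\varepsilon)A$. It is empty if $A=0$. Let $m(g)>0$ be the minimum of $|g|$ on its top and bottom faces, with $m(g)=\infty$ for the empty family.

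**Step 2: the policy.** The observations along the whole dense sequence determine $g$ almost surely, since their averages along a subsequence tending to $x$ converge to $g(x)$. Martingale convergence gives two consequences as $n\to\infty$. First, $\mathbb E\|g-\mu_0\|_\infty\to0$. Second, the posterior mode $\widehat{\mathcal R}$ of the discrete variable $\mathcal R(g)$ is correct with probability tending to one.

The policy computes $\widehat{\mathcal R}$ from the initial data and stops if it is empty. Otherwise let $a=|\widehat{\mathcal R}|$ and $\Delta=(a/T)^{1/D}$. In each base of side $l$, place a regular grid of mesh $\Delta$ with $\lfloor l/\Delta\rfloor^D$ points. The total number of grid points is at most $T$ and is $(1-o(1))T$.

The policy treats the boxes one after another. Within a box it visits the grid points in nondecreasing order of $y_1$. At each grid point it samples the lowest zero of $u_t$ on the vertical segment of the box through that point, and stops if there is none. This policy is $\alpha$-safe, and Proposition 4.1 gives

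$$\mathbb E[V_T]=\psi(\beta)\,\mathbb E\sum_ts_t . \tag{12}$$

**Step 3: a good event.** We have $\|\sigma_t\|_\infty\le\|\sigma_0\|_\infty\le\sqrt{\pi/2}\,\mathbb E\|g-\mu_0\|_\infty$. Together with (11), this shows that $\sup_t\|u_t-g\|_\infty\to0$ in probability as $n\to\infty$, uniformly in $T$.

Call a sample *stray* if $|g(x_t)|>h^{(1+\nu)/2}$, and let $Z$ be the number of stray samples. By (12) and Theorem 4.2(i),

$$\mathbb E\sum_t|g(x_t)|\le(1+|\beta|)\,\mathbb E\sum_ts_t\le C_\alpha Th^\nu .$$

Hence $\mathbb E[Z]\le C_\alpha Th^{(\nu-1)/2}$. The event

$$E_T=\Big\{\widehat{\mathcal R}=\mathcal R(g),\quad\sup_t\|u_t-g\|_\infty<m(g),\quad Z\le Th^{(\nu-1)/4}\Big\}$$

therefore satisfies $\lim_n\limsup_T\Pr(E_T^c)=0$. On $E_T$, each $u_t$ changes sign on every vertical segment, so all grid points are visited.

**Step 4: the variances.** Fix $n$ and a path $g$ with $A>0$, and work on $E_T$. All asymptotic estimates in this step are uniform over the outcomes in $E_T$ with this path. Put

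$$l=(\sigma^2a/T)^{1/(2\nu+D)},\qquad\text{so that}\qquad(l/\Delta)^D=\sigma^2l^{-2\nu}.$$

For large $T$, the samples within distance $Rl$ of a given sample lie in the same box and project to distinct grid points. There are $O(l^{-2\nu})$ of them. Since $Z=o(T)$, double counting shows that all but $o(T)$ samples are not stray and have only $o(l^{-2\nu})$ stray samples within distance $Rl$. Fix such a sample $x_t$.

A sample that is not stray is within vertical distance $O(h^{(1+\nu)/2})=o(l)$ of the zero set, because $\partial_zg$ is bounded below in each box. Let $x_i$ be an earlier sample within distance $Rl$ of $x_t$ that is not stray, and write $(y,z)=(x_i-x_t)/l$. Then $y$ lies in a grid of mesh $\Delta/l\to0$, with $y_1\le0$ and $|z|\le\eta R+o(1)$. Comparing $F(y,z)^2$ with $F(y,0)^2$ and passing to a Riemann sum, these samples contribute at most

$$l^{-2\nu}\Big(\int_{y_1<0}F(y,0)^2\,dy+C_F\eta+o(1)\Big)$$

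to the last term of (10). The stray samples and the $n$ initial points contribute $o(l^{-2\nu})$. Choose $\eta=\varepsilon/C_F$. Then (10) and Lemma A.4 give

$$s_t^{-2}\le l^{-2\nu}\big(\Lambda^{-1}+2\varepsilon+o(1)\big).$$

**Step 5: expectation.** Since $l^\nu=(\sigma^2a/T)^\theta$, Step 4 shows that $T^{\theta-1}\sum_ts_t\ge Y_T(g)$ on $E_T$, where $0\le Y_T\le Y$ and

$$Y_T\longrightarrow Y=(\Lambda^{-1}+2\varepsilon)^{-1/2}\big(\sigma^2|\mathcal R(g)|\big)^\theta\qquad\text{almost surely.}$$

This also holds when $A=0$, with $Y_T=Y=0$. We have $\mathbb E[Y^2]<\infty$, because $2\theta<1$ and $\mathbb E[A]<\infty$. By (12), dominated convergence and Cauchy–Schwarz,

$$\liminf_T\ T^{\theta-1}\mathsf V_T(\alpha,\mathcal D^{(n)})\ge\psi(\beta)\Big(\mathbb E[Y]-\sqrt{\mathbb E[Y^2]\,\limsup\nolimits_T\Pr(E_T^c)}\Big).$$

Let $n\to\infty$, use $|\mathcal R(g)|\ge(1-\varepsilon)A$, and then let $\varepsilon\to0$. ∎

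### A.4 Proof of Theorem 4.4

Apply Proposition 4.1 with $L=1$, so that $K=1+|\beta|$ and $p_1>2/3$. Rounds with $s_t\le2^{1-J}$ contribute at most $2T2^{-J}$ to $W_T$. Every other round has $2\epsilon<s_t\le4\epsilon$ for some $\epsilon=2^{-j}$ with $2\le j\le J$. Fix such an $\epsilon$ and a cover of $\mathcal X$ by sets $Q$ of $\rho$-diameter at most $\epsilon$.

After $n\ge1$ observations in $Q$, the posterior variance on $Q$ is at most $\epsilon^2+\sigma^2/n$. Indeed, it depends only on the sampled locations, and for fixed locations it is at most the mean squared error of the average of those observations. Hence at most $(1+\sigma^2)\epsilon^{-2}$ rounds have $x_t\in Q$ and $s_t>2\epsilon$.

The rounds at this scale with $x_t\in Q$ contribute to $W_T$ only if $\inf_Q|g|\le4K\epsilon$. Since $k\ge1/2$ on $Q\times Q$, Lemma A.1 bounds their expected contribution by

$$4\epsilon\cdot\frac{1+\sigma^2}{\epsilon^2}\cdot2\big(4K\epsilon+\mathbb E[\operatorname{osc}_Qg]\big)\le32K(1+\sigma^2)\big(1+\epsilon^{-1}\mathbb E[\operatorname{osc}_Qg]\big).$$

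Sum over $Q$, take the infimum over covers, sum over $j$, and multiply by $\frac32\psi(\beta)$. ∎
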